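# An Exact Criterion for Solution Existence in Infinite Horizon Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study infinite horizon quadratic programs over square-summable sequences, with positive semi-definite stage costs and lower-staircase equality constraints. The data are uniformly bounded and may vary arbitrarily in time. The matrices linking consecutive periods have rank at most $d$. Neither coercivity nor closed range is assumed.

We give a necessary and sufficient condition for an optimal solution to exist for every feasible right-hand side. It requires the boundedness of one number per period, obtained by a limiting process from matrices of single-period size attached to regularized finite horizon problems. These numbers determine the norm of the solution operator to within the factor $4d+1$, and linear growth in $d$ is unavoidable. The proof uses a sharp inequality for block triangular matrices, which extends the discrete $\ell^2$ forms of Muckenhoupt's weighted Hardy inequality and Glover's Hankel singular value bound.

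We also show that the right-hand sides admitting an optimal solution have codimension either at most $d$ or infinite among the feasible ones. The first case occurs exactly when the $(d+1)$-st singular values of the fixed-endpoint finite horizon solution operators are bounded. Finally, for single-product production planning with positive production costs, we characterize existence by explicit inequalities on the cost coefficients.

## 1 INTRODUCTION

This paper concerns the infinite horizon quadratic program

$$\min \sum_{j=1}^{\infty}\langle x_j,Q_jx_j\rangle$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i,\quad i=1,2,\dots,\qquad\qquad(\mathcal S)$$

$$x_j\in\mathbf R^{n_j},\qquad \sum_{j=1}^\infty\|x_j\|^2<\infty .$$

Here $A_{10}=0$, each $Q_j$ is symmetric and positive semi-definite, and the norms of all the matrices are uniformly bounded. We call the square-summable sequences $x$ *plans* and denote their Hilbert space by $H$. The data define a bounded cost operator $Q$ and a bounded constraint operator $A$ on $H$. Our only structural assumption is that the *coupling rank*

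$$d=\sup_i\ \operatorname{rank}A_{i+1,i}$$

is finite. In a control problem, $d$ is at most the dimension of the state. We call $(\mathcal S)$ *solvable* if it has an optimal solution for every $b$ in the range of $A$. Our aim is to determine, from the time-staged data, exactly when this happens.

Schochetman, Smith and Tsui (1995) proved existence when the eigenvalues of the $Q_j$ are bounded away from zero. In Schochetman, Smith and Tsui (1997), the starting point of this paper, they allowed $Q$ to have a kernel $K$ and imposed two conditions:

1. The positive eigenvalues of the $Q_j$ are bounded away from zero.
2. The restriction $A|K$ has closed range.

They obtained (2) from a uniform lower bound on the minimum moduli of the finite horizon truncations of $A|K$. Neither condition is necessary, and (1) fails whenever the costs are discounted geometrically.

In an abstract Hilbert space, solvability is equivalent to the "compatibility" of $Q$ with the kernel of $A$ (Corach, Maestripieri and Stojanoff, 2002). Under (1), it amounts to the closedness of a sum of two subspaces; compare Schochetman, Smith and Tsui (2001). These statements do not say what to check period by period. In control theory, existence is obtained from uniform stabilizability and detectability (Anderson and Moore, 1981), from exponential dichotomies (see Fabbri and Núñez, 2019), or from time invariance (Ferrante and Ntogramatzidis, 2014). Conditions that force exponential decay cannot be necessary, since section 4 exhibits a solvable problem whose solutions decay only like a power.

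Our criterion is expressed through *tents*. A tent at period $k$ is a cheapest plan $h$ satisfying $Ah=0$ with $h_k$ prescribed. Suppose, for illustration, that the tents at $k$ are the multiples of one plan $h$ of positive cost. The quantity to be bounded is then

$$\frac{\big(\sum_{j\ge k}\|h_j\|^2\big)^{1/2}\big(\sum_{j\le k}\|Q_jh_j\|^2\big)^{1/2}}{\sum_j\langle h_j,Q_jh_j\rangle},$$

together with the same quantity with past and future exchanged. This has the form of Muckenhoupt's (1972) condition for the weighted Hardy inequality. Conditions of that form have been applied to scalar Sturm–Liouville equations by Chernyavskaya and Shuster (2009). For $d>1$ different modes can cancel, so the scalar inequality applied to each mode need not give a necessary condition. We use a trace norm inequality instead.

In section 2, we prove the criterion (Theorems 2.4 and 2.5) and show that it fails without a bound on the coupling rank. In section 3, we describe the right-hand sides that admit an optimal solution in terms of singular values of finite horizon problems (Theorem 3.2). When (1) holds and $A$ has closed range, we also turn the minimum modulus test into an equivalence. In section 4, we settle the production planning problem treated in the 1997 paper, and correct the existence statement given there. The trace norm inequality is proved in the Appendix.

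## 2 OPTIMAL SOLUTION EXISTENCE

Let $N=\ker(A)$ and $K=\ker(Q)$. We call the elements of $N$ *null plans*. The cases $N=0$ and $N=H$ are trivially solvable, and we exclude them. If $b=Az$, the feasible region is $z+N$. Put

$$D=\{z\in H:(\mathcal S)\text{ has an optimal solution for }b=Az\}.$$

A feasible $x$ is optimal if and only if $Qx\perp N$, and the optimal solutions form a translate of $N\cap K$. For $z\in D$, the optimal solution $x=Gz$ of least norm is therefore characterized by

$$x-z\in N,\qquad Qx\perp N,\qquad x\perp N\cap K. \tag{2.1}$$

It follows that $D$ is a subspace and that $G$ is a linear idempotent with closed graph. Problem $(\mathcal S)$ is solvable if and only if $D=H$, and then $G$ is bounded. We write $\Pi=I-G$. We will use the fact that a bounded idempotent other than $0$ and $I$ has the same norm as its complement (see Szyld, 2006).

Let $E_k^-$ and $E_k^+$ be the orthogonal projections onto the periods $j\le k$ and $j\ge k$, respectively. Both include period $k$. The staircase structure gives

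$$v\in N,\quad A_{k+1,k}v_k=0\quad\Longrightarrow\quad E_k^-v\in N. \tag{2.2}$$

For $\epsilon\ge0$, let $Q_\epsilon=Q+\epsilon I$. If $\epsilon>0$, then $\langle x,Q_\epsilon y\rangle$ is an equivalent inner product on $H$. Let $\Pi^\epsilon$ be the orthogonal projection onto $N$ for this inner product, and let $G^\epsilon=I-\Pi^\epsilon$. Thus $G^\epsilon z$ minimizes $\langle x,Q_\epsilon x\rangle$ on $z+N$. We set $\Pi^0=\Pi$. The first lemma is the standard property of Tikhonov regularization.

**LEMMA 2.1.** If $z\in D$, then $\|G^\epsilon z\|\le\|Gz\|$ and $G^\epsilon z\to Gz$ as $\epsilon\downarrow0$. Conversely, if $G^\epsilon z$ is bounded along a sequence $\epsilon\downarrow0$, then $z\in D$.

PROOF. Since $Q_\epsilon G^\epsilon z\perp N$, any weak limit $x$ along a sequence $\epsilon\downarrow 0$ lies in $z+N$ and satisfies $Qx\perp N$. Hence it is optimal, which proves the converse.

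If $z\in D$, comparing the regularized costs of $G^\epsilon z$ and $Gz$ gives $\|G^\epsilon z\|\le\|Gz\|$. Every weak limit is then optimal with norm at most $\|Gz\|$, so it equals $Gz$. The same norm inequality makes the convergence strong. ∎

Define the space of *tents at $k$* by

$$Z_k=\{h\in N:\langle Q_\epsilon h,v\rangle=0\text{ for all }v\in N\text{ with }v_k=0\}.$$

Its elements are the null plans of least $Q_\epsilon$-cost for their $k$-th component. We say that *the tents at $k$ are complete* if, for each $v\in N$, some $h\in Z_k$ has $h_k=v_k$.

Assume that $Q_\epsilon$ is positive definite on $N$ and that the tents at $k$ are complete. Both assumptions hold automatically if $\epsilon>0$. A tent is then determined by $h_k$, so $\dim Z_k\le n_k$. Let the columns of $V$ be a basis of $Z_k$, and form the matrices

$$P=V^*Q_\epsilon V,\qquad X^\pm=V^*E_k^\pm V,\qquad Y^\pm=V^*Q_\epsilon E_k^\pm Q_\epsilon V,$$

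each of order at most $n_k$. Define

$$\mu_k(\epsilon)=\max_{\pm}\ \lambda_{\max}\big(X^\pm P^{-1}Y^\mp P^{-1}\big)^{1/2}=\max_\pm\ \big\|E_k^\pm VP^{-1}V^*Q_\epsilon E_k^\mp\big\|,$$

with $\mu_k(\epsilon)=0$ if $Z_k=0$. The two expressions agree because the non-zero eigenvalues of a product are unchanged by a cyclic permutation of its factors. They do not depend on the basis.

For $t\ge k$ and $\epsilon>0$, let $\mu_k(\epsilon,t)$ be the same number for the finite problem made of the first $t$ variables and the first $t$ constraints.

**LEMMA 2.2.** Under the assumptions just made, suppose that $\Pi^\epsilon z$ is defined and that $z=E_k^\mp z$. Then

$$E_k^\pm\Pi^\epsilon z=E_k^\pm VP^{-1}V^*Q_\epsilon z .$$

Moreover, if $\epsilon>0$, then $\mu_k(\epsilon,t)\to\mu_k(\epsilon)$ as $t\to\infty$.

PROOF. By completeness and (2.2), we may write $\Pi^\epsilon z=v^-+h+v^+$. Here $h\in Z_k$, and $v^-$, $v^+$ are null plans supported strictly before and strictly after $k$. These three plans are mutually $Q_\epsilon$-orthogonal.

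Now $z-\Pi^\epsilon z$ is $Q_\epsilon$-orthogonal to $N$. Pairing it with $Z_k$ gives $h=VP^{-1}V^*Q_\epsilon z$. If $z=E_k^-z$, pairing it with $v^+$ gives $\langle Q_\epsilon v^+,v^+\rangle=0$. Hence $v^+=0$ and $E_k^+\Pi^\epsilon z=E_k^+h$. The other choice of signs is symmetric.

Let $\epsilon>0$, and let $N^t\subseteq H$ be the kernel of the first $t$ constraints. It is the null space of a staircase operator. Its tents at $k\le t$ are those of the finite problem, extended by zero. Thus

$$\mu_k(\epsilon,t)=\max_\pm\|E_k^\pm\Pi^{\epsilon,t}E_k^\mp\|,$$

where $\Pi^{\epsilon,t}$ is the $Q_\epsilon$-orthogonal projection onto $N^t$. The spaces $N^t$ decrease to $N$, so $\Pi^{\epsilon,t}\to\Pi^\epsilon$ strongly. The adjoints $Q_\epsilon\Pi^{\epsilon,t}Q_\epsilon^{-1}$ also converge strongly. Since $E_k^-$ has finite rank, both displayed blocks converge in norm. ∎

The next lemma shows that these corner blocks control the whole operator.

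**LEMMA 2.3.** Suppose that $D$ contains every finitely supported plan. Suppose also that $\|E_k^\pm\Pi z\|\le\mu\|z\|$ for all $k$, both choices of sign, and all finitely supported $z=E_k^\mp z$. Then $D=H$ and $\|G\|\le(4d+1)\mu$.

PROOF. Fix $k$, and let $N'=\{v\in N:A_{k+1,k}v_k=0\}$. This subspace has codimension at most $d$ in $N$. For $\epsilon>0$, the $Q_\epsilon$-orthogonal projection onto $N'$ therefore differs from $\Pi^\epsilon$ by an operator of rank at most $d$.

By (2.2), and because $Q_\epsilon$ is block diagonal, the projection onto $N'$ commutes with $E_k^-$. Hence the submatrices

$$(\Pi^\epsilon_{ij})_{i>k\ge j}\qquad\text{and}\qquad(\Pi^\epsilon_{ij})_{i\le k<j}$$

have rank at most $d$. By Lemma 2.1, $\Pi^\epsilon_{ij}\to\Pi_{ij}$ for all $i,j$. The same rank bounds thus hold in every finite section $(\Pi_{ij})_{i,j\le t}$.

In such a section, these submatrices have norm at most $\mu$, and so trace norm at most $d\mu$. By Theorem A.1, the strictly lower and strictly upper parts of the section each have norm at most $2d\mu$. Its block diagonal has norm at most $\mu$.

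Letting $t\to\infty$, we obtain $\|\Pi z\|\le(4d+1)\mu\|z\|$ for all finitely supported $z$. Since $\Pi$ has closed graph, $D=H$. Finally, $\|G\|=\|\Pi\|$. ∎

We can now prove our main result. Put

$$\mu=\sup_k\ \limsup_{\epsilon\downarrow0}\ \lim_{t\to\infty}\mu_k(\epsilon,t).$$

**THEOREM 2.4.** Problem $(\mathcal S)$ is solvable if and only if $\mu<\infty$. In that case,

$$\mu\le\|G\|\le(4d+1)\mu .$$

PROOF. If $(\mathcal S)$ is solvable, Lemmas 2.1 and 2.2 give

$$\mu_k(\epsilon)\le\|\Pi^\epsilon\|=\|G^\epsilon\|\le\|G\|,\qquad \epsilon>0.$$

Conversely, let $\mu<\infty$. If $z$ is supported in period $k$ alone, then $\|\Pi^\epsilon z\|\le2\mu_k(\epsilon)\|z\|$ by Lemma 2.2. By Lemma 2.1, $z\in D$. Thus $D$ contains every finitely supported $z$, and $\Pi^\epsilon z\to\Pi z$ for each of them. Passing to the limit in Lemma 2.2 gives the hypothesis of Lemma 2.3. ∎

For many problems, regularization is not needed. Call the cost *locally definite* if, for each $k$, there is a $t$ such that

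$$v\in N,\quad Q_jv_j=0\ \text{ for all } j\le t\quad\Longrightarrow\quad v_k=0 .$$

This holds if every $Q_j$ is positive definite. It also holds for an LQ regulator with a given initial state and positive definite control costs. No uniformity in time is required in either case.

**THEOREM 2.5.** Suppose the cost is locally definite. Then $(\mathcal S)$ is solvable if and only if the tents for $\epsilon=0$ are complete at every $k$ and $\sup_k\mu_k(0)<\infty$. The bounds of Theorem 2.4 hold with this supremum in place of $\mu$.

PROOF. Local definiteness makes $Q$ positive definite on $N$.

Suppose $(\mathcal S)$ is solvable. Let $F_k=\{v_k:v\in N\}$ and take $\xi\in F_k$. On $N$, the functional $v\mapsto\langle\xi,v_k\rangle$ vanishes on the kernel of the finite rank map $v\mapsto E_t^-Qv$. It therefore equals $\langle Qz,v\rangle$ for some $z\in H$. The plan $h=\Pi z$ is then the unique null plan with

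$$\langle Qh,v\rangle=\langle\xi,v_k\rangle,\qquad v\in N.$$

In particular, $h$ is a tent. If $h_k=0$, then $\langle Qh,h\rangle=0$, so $h=0$ and $\xi=0$. The linear map $\xi\mapsto h_k$ of $F_k$ into itself is thus injective, hence onto. So the tents are complete, and Lemma 2.2 gives $\mu_k(0)\le\|\Pi\|=\|G\|$.

Conversely, suppose the two conditions hold, and let $z$ be supported in period $k$. The plan $z-VP^{-1}V^*Qz$ is $Q$-orthogonal to $Z_k$ and to every null plan vanishing at $k$. By completeness it is $Q$-orthogonal to $N$, so $z\in D$. Now apply Lemmas 2.2 and 2.3. ∎

**REMARK.** The matrices $P$, $X^\pm$, $Y^\pm$ can be computed recursively. Let $h$ be a tent at $k$, and let $g$ be the tent at $j\ge k$ with $g_j=h_j$. The part of $h-g$ after $j$ is a null plan that is $Q_\epsilon$-orthogonal to both $h$ and $g$, so it vanishes. Hence $h_{j+1}=\Phi_jh_j$ for $j\ge k$, where $\Phi_j:F_j\to F_{j+1}$ does not depend on $k$. If tents are parametrized by $h_k$, then

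$$X_k^+=I+\Phi_k^*X_{k+1}^+\Phi_k .$$

The other one-sided sums obey similar backward or forward recursions.

The next example shows that the factor $4d+1$ has the right order.

**EXAMPLE.** Let $x_j=(u_j,y_j,\xi_j)\in\mathbf R\times\mathbf R\times\mathbf R^d$, with cost $\sum u_j^2$. Put $\Lambda=\operatorname{diag}(1-2^{-l})_{l=1}^d$ and $e=d^{-1/2}(1,\dots,1)^T$. Take the homogeneous constraints to be

$$\xi_j=\Lambda\xi_{j-1}+(I-\Lambda)e\,u_j,\qquad y_j/d=\langle e,\xi_j\rangle,\qquad \xi_0=0 .$$

On null plans, $\|\xi\|\le\|u\|$ and $y_i=\sum_{j\le i}c_{i-j}u_j$, where

$$c_n=\sum_{l=1}^d2^{-l}(1-2^{-l})^n\le2\int_0^1(1-\tau)^n\,d\tau=\frac2{n+1}.$$

The plan $\Pi z$ is the null plan with the same $u$-part as $z$. Hence $\|G\|=\|\Pi\|\ge\sum_nc_n=d$.

On the other hand, the Hilbert matrix has norm $\pi$, so $\mu_k(0)\le(2+4\pi^2)^{1/2}<7$. Since $Q$ is coercive on $N$, we have $\Pi^\epsilon\to\Pi$ in norm, and so $\mu<7$. Thus $4d+1$ cannot be replaced by $d/7$.

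Now place sufficiently long finite sections of these problems one after another, uncoupled, for $d=1,2,\dots$. The resulting problem has bounded data and $\mu<7$. Its solution operator is unbounded, so it is not solvable. The assumption $d<\infty$ therefore cannot be dropped.

## 3 FINITE HORIZON PROBLEMS AND THE SET OF SOLVABLE DATA

We next ask how large $D$ is when $(\mathcal S)$ is not solvable. Since $N\subseteq D$, the codimension of $D$ in $H$ equals the codimension, in the range of $A$, of the right-hand sides that admit an optimal solution.

Let $H_k$ be the space of plans supported in the first $k$ periods. For $z\in H_k$, let $\Gamma_kz$ be the least norm minimizer of the cost over $z+(N\cap H_k)$. This is the $k$-period problem with the carry-over $A_{k+1,k}x_k$ prescribed. It always has a solution, being finite dimensional. Let $\Gamma_k^\epsilon$ be its regularized version, so that $\Gamma_k^\epsilon\to\Gamma_k$ as in Lemma 2.1.

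**LEMMA 3.1.** For each $k$, there is a subspace $W_k$ of codimension at most $d$ in $H_k$ such that $W_k\subseteq D$ and $G=\Gamma_k$ on $W_k$.

PROOF. For $\epsilon>0$, the subspace

$$W^\epsilon=\{z\in H_k:A_{k+1,k}(\Pi^\epsilon z)_k=0\}$$

has codimension at most $d$. If $z\in W^\epsilon$, then $E_k^-G^\epsilon z$ is feasible by (2.2) and costs no more than $G^\epsilon z$. By uniqueness, $G^\epsilon z\in H_k$, and hence $G^\epsilon z=\Gamma_k^\epsilon z$.

Choose $\epsilon_n\downarrow0$ so that the $W^{\epsilon_n}$ have a common dimension and converge to a subspace $W_k$. Given $z\in W_k$, take $z_n\in W^{\epsilon_n}$ with $z_n\to z$. Then

$$x^n=G^{\epsilon_n}z_n=\Gamma_k^{\epsilon_n}z_n\to\Gamma_kz .$$

We have $Q_{\epsilon_n}x^n\perp N$, which also implies $x^n\perp N\cap K$. Hence the limit $\Gamma_kz$ satisfies (2.1). ∎

In particular, among finitely supported $z$ there are never more than $d$ independent linear obstructions to existence. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of a matrix, continued by zeros.

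**THEOREM 3.2.** The following are equivalent.

(i) $D$ has finite codimension in $H$.

(ii) $D$ is closed.

(iii) $\sup_k\sigma_{d+1}(\Gamma_k)<\infty$.

(iv) $\liminf_k\sigma_r(\Gamma_k)<\infty$ for some $r$.

When they hold, the codimension of $D$ is at most $d$.

PROOF. The graph of $G$ is a Hilbert space, and $D$ is the range of the bounded operator $J:(z,Gz)\mapsto z$ defined on it. The range of a bounded operator is closed if it has finite codimension. Thus (i) implies (ii).

If $D$ is closed, then $G$ is bounded on $D$ by the closed graph theorem. Lemma 3.1 and the min-max principle then give (iii). Clearly (iii) implies (iv).

Assume that $\sigma_r(\Gamma_k)\le C$ for infinitely many $k$. For these $k$, Lemma 3.1 gives a subspace $W_k'\subseteq D$, of codimension at most $d+r-1$ in $H_k$, on which $\|Gz\|\le C\|z\|$. If $w\in H$ and $z=E_k^-w\in W_k'$, then $\|z\|^2=\langle J^*w,(z,Gz)\rangle$. Consequently,

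$$\|J^*w\|^2\ge\frac{\|E_k^-w\|^2}{1+C^2}. \tag{3.1}$$

Let $U$ be the spectral subspace of $JJ^*$ for the interval $[0,1/(2+2C^2)]$. Suppose that $U$ contains a subspace of dimension $d+r$. For large $k$, every unit vector $w$ of that subspace has $\|E_k^-w\|^2>1/2$. By counting dimensions, one of them has $E_k^-w\in W_k'$. This contradicts (3.1). So $U$ is finite dimensional. Since $U^\perp$ lies in the range of $JJ^*$, it lies in $D$, and (i) follows.

Finally, suppose that $D$ is closed and of finite codimension. The union of the $H_k$ is dense, so some $H_k$ maps onto $H/D$. The kernel of this map contains $W_k$, and hence $\dim H/D\le d$. ∎

**COROLLARY.** Problem $(\mathcal S)$ is solvable if and only if $\sup_k\sigma_{d+1}(\Gamma_k)<\infty$ and $D$ contains every plan supported in a single period.

**REMARK.** If the carry-over is left free, the null space of the $k$-period problem gains at most $d$ dimensions. Then $\Gamma_k^\epsilon$, and hence $\Gamma_k$, changes by a matrix of rank at most $d$. Theorem 3.2 therefore holds for the free-endpoint problems with $2d+1$ in place of $d+1$ in (iii).

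**EXAMPLE.** Let $y_j=2y_{j-1}+u_j-b_j$ and $y_0=0$, with cost $\sum8^{-j}u_j^2$. For any $b\in\ell^2$, we may take $u_j=0$ for $j<k$ and $y_j=0$ for $j\ge k$, at cost $O(2^{-k})$. So the infimum is zero. It is attained exactly when $u=0$ yields $y\in\ell^2$, that is, when $\sum2^{-j}b_j=0$. Thus $D$ has codimension one.

Moreover, $\sigma_1(\Gamma_k)$ is unbounded, since otherwise a weak limit would give a plan of zero cost for $b=(1,0,0,\dots)$. Taking $d$ independent copies shows that codimension $d$ occurs, and that $\sigma_{d+1}$ cannot be replaced by $\sigma_d$.

The separation of finitely many singular values from the rest is familiar from finite sections of Toeplitz operators (Hagen, Roch and Silbermann, 2001). The same idea makes the test of Schochetman, Smith and Tsui (1997) exact.

Let $B=AE_K$, where $E_K$ is the orthogonal projection onto $K$. Let $C_k$ consist of the first $k$ block rows and columns of $B$. Their test asks that the smallest positive singular value of $C_k$ be bounded away from zero.

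**THEOREM 3.3.** Suppose that the positive eigenvalues of the $Q_j$ are bounded away from zero and that $A$ has closed range. Then $(\mathcal S)$ is solvable if and only if there is an $\alpha>0$ such that each $C_k$ has at most $d$ singular values in $(0,\alpha)$, counted with multiplicity.

PROOF. If $Q^{1/2}N$ is closed, then $(\mathcal S)$ is solvable by the projection theorem. Conversely, $Q^{1/2}$ has closed range, so every point in the closure of $Q^{1/2}N$ has the form $Q^{1/2}z$. The infimum of the cost on $z+N$ is then zero. If it is attained, then $Q^{1/2}z\in Q^{1/2}N$.

Thus solvability is equivalent to the closedness of $Q^{1/2}N$. Since $Q^{1/2}$ and $A$ both have closed range, this is equivalent to the closedness of $N+K$, and in turn to that of $A(K)$. Writing $R=BB^*$, the last condition says that $R^2\ge\alpha^2R$ for some $\alpha>0$.

Suppose that $C_kC_k^*$ has $d+1$ eigenvalues in $(0,\alpha^2)$. For $w$ supported in the first $k$ periods, $Rw$ differs from $C_kC_k^*w$ only by the term $B_{k+1,k}B_{kk}^*w_k$ in period $k+1$. This term vanishes for some non-zero $w$ in the span of the corresponding eigenvectors. For that $w$, we have $\|Rw\|^2<\alpha^2\langle Rw,w\rangle$. This proves necessity.

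For sufficiency, let $R_k$ be $C_kC_k^*$ extended by zero. Then $R_k^2-\alpha^2R_k$ converges strongly to $R^2-\alpha^2R$. None of the former operators is negative definite on a subspace of dimension $d+1$, so neither is the limit. Hence $R$ has at most $d$ spectral points in $(0,\alpha^2)$, and $B$ has closed range. ∎

## 4 AN APPLICATION TO PRODUCTION PLANNING

Consider the scalar LQ regulator

$$\min\sum_{j=1}^\infty\,[r_jy_j^2+s_ju_j^2]$$

subject to

$$y_j=ay_{j-1}+u_j-b_j,\quad j=1,2,\dots,\qquad y,u\in\ell^2.\qquad\qquad(\mathcal R)$$

Here $y_j$ is inventory, $u_j$ is production and $b_j$ is demand. The constant $a>0$ allows for growth or spoilage. The coefficients $r_j\ge0$ and $s_j>0$ are bounded above and otherwise arbitrary. We take $y_0=0$, since an initial stock can be absorbed in $b_1$.

Every $b\in\ell^2$ is feasible, by taking $y=0$ and $u=b$. Optimal solutions are unique. Put $\lambda_j=s_ju_j$. A feasible plan is optimal if and only if

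$$a\lambda_{j+1}=\lambda_j+r_jy_j,\qquad j\ge1. \tag{4.1}$$

Call a sequence $(y_j)_{j\ge0}$ *homogeneous* if it satisfies (4.1) with $\lambda_j=s_j(y_j-ay_{j-1})$. Let $p$ be the homogeneous sequence with $p_0=0$ and $p_1=1$. For a homogeneous $f$ with $f_0=1$, put

$$l_j=s_j(p_j-ap_{j-1}),\qquad m_j=s_j(af_{j-1}-f_j).$$

By (4.1), the Wronskian

$$\omega=l_jf_j+m_jp_j=a(l_jf_{j-1}+m_jp_{j-1}) \tag{4.2}$$

is independent of $j$ and equals $as_1$. A tent is a multiple of $p$ in the past and a square-summable homogeneous sequence in the future. The criterion of section 2 takes the following scalar form, which we verify directly.

**THEOREM 4.1.** Problem $(\mathcal R)$ is solvable if and only if there is a homogeneous $f\in\ell^2$ with $f_0=1$ such that

$$\sup_k\Big(\sum_{i\ge k}f_i^2\Big)\Big(\sum_{j\le k}l_j^2\Big)<\infty\quad\text{and}\quad\sup_k\Big(\sum_{i<k}p_i^2\Big)\Big(\sum_{j\ge k}m_j^2\Big)<\infty. \tag{4.3}$$

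PROOF. If $(\mathcal R)$ is solvable, the optimal solution for $b=(-a,0,0,\dots)$ provides a homogeneous $f\in\ell^2$ with $f_0=1$. Given such an $f$, the optimal inventory for a unit demand in period $j$ is

$$y_i=\begin{cases}p_im_j/\omega,& i<j,\\ -f_il_j/\omega,& i\ge j.\end{cases} \tag{4.4}$$

Indeed, (4.2) gives $\lambda_i=l_im_j/\omega$ for $i\le j$ and $\lambda_i=m_il_j/\omega$ for $i\ge j$, so that (4.1) holds.

Since $G$ has closed graph, $(\mathcal R)$ is solvable if and only if the matrix (4.4) is bounded on $\ell^2$. Its corner blocks $i\ge k\ge j$ and $i<k\le j$ have rank at most one. Their squared norms are the products in (4.3), divided by $\omega^2$. Hence (4.3) is necessary. It is sufficient by Theorem A.1. ∎

For ordinary production planning, where $a=1$, the sequences $p$ and $f$ can be eliminated. For $k,L\ge1$, define

$$\beta_k(L)=\sum_{k<i\le j\le k+L}\frac{r_j}{s_i},\qquad\qquad\beta'_k(L)=\sum_{k\le j<i\le k+L}\frac{r_j}{s_i}.$$

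**THEOREM 4.2.** Let $a=1$. Then $(\mathcal R)$ is solvable if and only if, for some $L$,

$$\inf_k\beta_k(L)>0\qquad\text{and}\qquad\inf_k\beta'_k(L)>0 .$$

In that case, the effect of the demand in period $j$ on the optimal inventory in period $i$ decays geometrically in $|i-j|$, uniformly in $i$ and $j$.

PROOF. By (4.1), $l_j>0$ for all $j$, and $p$ is increasing.

*Sufficiency.* Solving (4.1) backward from $y_t=1$, $\lambda_{t+1}=0$ gives a sequence that is positive and non-increasing up to period $t$. Normalize it to equal $1$ at $j=0$, and let $t\to\infty$ along a subsequence. We obtain a non-negative, non-increasing homogeneous $f$ with $f_0=1$.

For $k<i\le k+L$, equation (4.1) gives

$$m_i\ge f_{k+L}\sum_{j=i}^{k+L}r_j,\qquad l_i\ge p_k\sum_{j=k}^{i-1}r_j .$$

Dividing by $s_i$ and summing over $i$ yields

$$f_k\ge(1+\beta_k(L))f_{k+L},\qquad p_{k+L}\ge(1+\beta_k'(L))p_k .$$

In particular, $f\in\ell^2$. By (4.2), $l_jf_j\le\omega$ and $m_jp_j\le\omega$. Hence the entries of (4.4) decay geometrically in $|i-j|$, and that matrix is bounded.

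*Necessity.* Let $f$ be as in Theorem 4.1. By (4.2), $f_j$ and $m_j$ cannot both vanish. If $f_jm_j\le0$ for some $j\ge1$, then (4.1) makes $|f|$ eventually positive and non-decreasing, which is impossible. So $f_jm_j>0$ for all $j\ge 1$. Since $f_{j-1}=f_j+m_j/s_j$ and $f_0=1$, the sequence $f$ is positive and decreasing.

By (4.3) and monotonicity, there is an integer $n$ such that

$$l_jf_{j+n-1}\le\omega/4\quad(j\ge1),\qquad m_jp_{j-n}\le\omega/4\quad(j\ge n). \tag{4.5}$$

We claim that, for all $k\ge1$,

$$f_{k+2n}\le\tfrac23f_k,\qquad p_k\le\tfrac23p_{k+2n}. \tag{4.6}$$

Suppose first that $l_jf_j>\omega/2$ for some $j$ with $k<j\le k+n$. Then $f_{j+n-1}\le f_j/2$ by (4.5), and the first inequality follows. Otherwise, (4.2) gives $m_jp_j\ge\omega/2\ge l_jf_j$ for all these $j$, so that

$$\frac{f_{j-1}}{f_j}-1=\frac{m_j}{s_jf_j}\ge\frac{l_j}{s_jp_j}=1-\frac{p_{j-1}}{p_j}.$$

Also $p_k\le p_{k+n}/2$, by (4.5) with $j=k+n$. The right-hand sides therefore sum to at least $1/2$, and $f_k/f_{k+n}\ge3/2$.

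For the second inequality, consider $k+n<j\le k+2n$. If $m_jp_{j-1}>\omega/2$ for one such $j$, then $p_{j-n}\le p_{j-1}/2$ by (4.5), which suffices. Otherwise $l_jf_{j-1}\ge\omega/2\ge m_jp_{j-1}$ for all of them, and

$$\frac{p_j}{p_{j-1}}-1\ge1-\frac{f_j}{f_{j-1}}.$$

Now (4.5) with $j=k+n+1$ gives $f_{k+2n}\le f_{k+n}/2$. Hence $p_{k+2n}/p_{k+n}\ge3/2$. This proves (4.6).

Put $L=16n$ and $t=k+L$. Since $(2/3)^4<1/4$, every non-negative combination $\phi$ of $f$ and $p$ satisfies

$$\phi_{k+8n}\le(\phi_k+\phi_t)/4. \tag{4.7}$$

First take $\phi=(l_{t+1}f+m_{t+1}p)/\omega$. For this homogeneous sequence, $\phi_t=1$ and $\lambda_{t+1}=0$. So it is non-increasing on $[k,t]$, and (4.7) forces $\phi_k\ge3$. By (4.1),

$$\phi_k-1=\sum_{k<i\le j\le t}\frac{r_j\phi_j}{s_i}\le\beta_k(L)\phi_k .$$

Thus $\beta_k(L)\ge2/3$.

Next take $\phi=(l_kf+m_kp)/\omega$, for which $\phi_k=1$ and $\lambda_k=0$. This sequence is non-decreasing on $[k,t]$, so (4.7) gives $\phi_t\ge3$. As before, $\phi_t-1\le\beta'_k(L)\phi_t$. Thus $\beta_k'(L)\ge2/3$. ∎

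**COROLLARY.** Let $a=1$.

(i) Suppose $r_j=rw_j$ and $s_j=sw_j$, where $r,s>0$. Then $(\mathcal R)$ is solvable for every positive, non-increasing discount sequence $w$.

(ii) Suppose the $s_j$ and the non-zero $r_j$ are bounded away from zero. Then $(\mathcal R)$ is solvable if and only if the runs of consecutive periods with $r_j=0$ have bounded length.

PROOF. For (i), take $L=1$. In (ii), each of the two sums is zero if all its $r_j$ vanish, and is otherwise bounded below by a fixed positive constant. ∎

**REMARK.** Section 4 of Schochetman, Smith and Tsui (1997) treats $(\mathcal R)$ as a case of $(\mathcal S)$ under the hypotheses of (ii). It asserts existence with no restriction on the runs. For square-summable plans the restriction is needed.

For example, let $r_j=0$ and $s_j=1$, with one unit of initial stock and no demand. Disposing of the stock evenly over $t$ periods costs $1/t$, but no square-summable plan costs zero. The discrepancy comes from the matrix displayed there for $C_kC_k^*$. In this example $C_k$ acts as a first difference matrix, whose minimum modulus tends to zero.

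For $a\ne1$, solvability need not entail geometric decay.

**EXAMPLE.** Let $a=2$ and $s_j=2^{-j}$, so that growth exactly offsets discounting. Fix $c>0$ and put

$$f_j=(j+1)^{-c},\qquad r_j=2^{-j}\,\frac{f_{j+1}-3f_j+2f_{j-1}}{f_j}.$$

Then $r_j>0$, because $f$ is convex and decreasing. Also $r_j\sim c\,2^{-j}/j$, the sequence $f$ is homogeneous, and $\omega=1$.

Write $\asymp$ for equality up to positive factors depending only on $c$. Directly, $m_j\asymp2^{-j}j^{-c}$. By (4.2),

$$\frac{p_j}{f_j}-\frac{p_{j-1}}{f_{j-1}}=\frac{2^{j-1}}{f_jf_{j-1}},$$

so $p_j\asymp2^jj^c$. The recursion $2l_{j+1}=l_j+r_jp_j$ then gives $l_j\asymp j^{c-1}$.

If $c>1/2$, both conditions in (4.3) hold. If $c\le1/2$, no sequence $f+\tau p$ is square-summable. Hence $(\mathcal R)$ is solvable exactly when $c>1/2$. In that case a unit demand in period $j$ changes the inventory in period $i\ge j$ by an amount of order $j^{c-1}i^{-c}$.

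For any two values of $c$, the cost functions agree up to constant factors. So solvability is not preserved when the cost is replaced by an equivalent one. In particular, no condition that is unchanged by such a replacement, as (1) and (2) are, can characterize it.

## APPENDIX

Let $T=(T_{ij})_{1\le i,j\le t}$ be a real block matrix with $T_{ij}=0$ for $i\le j$. Denote its corner blocks by

$$T^{(k)}=(T_{ij})_{i>k\ge j},$$

and write $\|\cdot\|_1$ for the trace norm, that is, the sum of the singular values.

When the $T^{(k)}$ have rank one, the theorem below is the discrete $\ell^2$ form of the weighted Hardy inequality (Muckenhoupt, 1972). For Toeplitz matrices, it gives the bound on the gain of a time-invariant system by twice the sum of its Hankel singular values (Glover, 1984). Summation along anti-diagonals is an idea from the time-invariant setting; compare Glover, Curtain and Partington (1988). We apply it after rescaling the row and column indices separately.

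For the role of corner blocks in time-varying systems, see Dewilde and van der Veen (1998). Related time-varying bounds, which depend on how the singular values vary with $k$, are given by Sandberg and Rantzer (2004).

**THEOREM A.1.** We have

$$\|T\|\le2\max_k\|T^{(k)}\|_1,$$

and the constant $2$ is best possible.

PROOF. Let $z=(z_j)$ and $w=(w_i)$ be unit vectors. Indices $j$ with $z_j=0$ and indices $i$ with $w_i=0$ are omitted below. Divide $[0,1)$ into consecutive intervals $I_i$ of lengths $\|w_i\|^2$. Divide it again into consecutive intervals $J_j$ of lengths $\|z_j\|^2$.

For $0\le c\le2$, let $\ell_{ij}(c)$ be the length of the set $\{\tau\in I_i:c-\tau\in J_j\}$. Then

$$\sum_j\ell_{ij}(c)\le\|w_i\|^2,\qquad\sum_i\ell_{ij}(c)\le\|z_j\|^2,\qquad\int_0^2\ell_{ij}(c)\,dc=\|w_i\|^2\|z_j\|^2. \tag{A.1}$$

Define a block matrix $U(c)$ by

$$U_{ij}(c)=\ell_{ij}(c)\,\frac{w_iz_j^*}{\|w_i\|^2\|z_j\|^2}\quad\text{for } i>j,$$

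with all other blocks zero. The last identity in (A.1) gives

$$\langle Tz,w\rangle=\int_0^2\operatorname{tr}\big(U(c)^*T\big)\,dc. \tag{A.2}$$

We first show that $\|U(c)\|\le1$. For any $x$ and $y$, the Cauchy–Schwarz inequality and (A.1) give

$$|\langle U(c)x,y\rangle|\le\sum_{i,j}\ell_{ij}(c)\,\frac{\|y_i\|}{\|w_i\|}\,\frac{\|x_j\|}{\|z_j\|}\le\|x\|\,\|y\| .$$

Next we show that $U(c)$ is supported in a single corner block. As $\tau$ increases, the index $i$ with $\tau\in I_i$ does not decrease, and the index $j$ with $c-\tau\in J_j$ does not increase.

If $U(c)\neq0$, choose a non-zero block $(i_0,k)$ with the largest column index. Then $i_0>k$. Any non-zero block $(i,j)$ has $j\le k$. If $j=k$, then $i>k$ by definition. If $j<k$, then $i\ge i_0>k$ by the monotonicity just noted. So $U(c)$ is supported where $i>k\ge j$.

It follows that $|\operatorname{tr}(U(c)^*T)|\le\|T^{(k)}\|_1$, with $k$ depending on $c$. Substituting in (A.2) proves the inequality.

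For sharpness, take $T_{ij}=(1-\rho)\rho^{\,i-j-1}$ for $i>j$, where $0<\rho<1$. Then $\|T\|\to1$ as $t\to\infty$. Each corner block has rank at most one and norm at most $1/(1+\rho)$. Now let $\rho\to1$. ∎
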